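\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\code}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lk}{\operatorname{Lk}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title[Neural codes with four maximal codewords]{Neural codes with four maximal codewords:\\ convexity, embedding dimension, and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code is convex if it records the intersection pattern of convex open sets in Euclidean space. Johnston, Shiu, and Spinner proved that a code with at most three maximal codewords is convex exactly when it has no local obstructions, and that it can then be realized in the plane. We determine all simplicial complexes with four facets for which this criterion remains valid, and we show that every convex code with $k$ maximal codewords can be realized in dimension $\max\{2,k-1\}$. We also disprove Jeffs's conjecture that local obstructions and wheels together characterize convexity for codes with four maximal codewords. Finally, we prove that deciding convexity is $\exists\R$-hard, and hence NP-hard, already for codes with four maximal codewords.
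\end{abstract}

\maketitle

\section{Introduction}

A \emph{place cell} is a neuron that is active when an animal is in a particular part of its environment, the cell's \emph{receptive field}. The sets of cells that are active together make up a \emph{neural code}. Measured receptive fields are roughly convex, which raises the question of which codes are \emph{convex}, that is, generated by convex open sets.

Convex codes have no local obstructions~\cite{GI}. Johnston, Shiu, and Spinner proved the converse for codes with at most three maximal codewords, and showed that two dimensions suffice for such codes~\cite{JSS}. With four maximal codewords the converse fails~\cite{LSW}, because of a configuration now called a wheel~\cite{RMS}. Jeffs conjectured that a code with at most four maximal codewords is convex if and only if it has no local obstructions and no wheels~\cite[Conjecture 1.1]{four}. The best result in this direction is due to Ahmed \emph{et al.}~\cite{four}. Of the 20 possible nerves of four maximal codewords, they treat 15, for which local obstructions alone decide convexity. For a sixteenth, called L24, they prove the conjecture for minimal codes.

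We sort codes by a graph instead of by the nerve. The \emph{facet graph} $G(\code)$ has a vertex for each maximal codeword of $\code$. Two maximal codewords are adjacent if their intersection is contained in no other maximal codeword.

\begin{thm}\label{thm:main}
Let $\code$ be a neural code with $k$ maximal codewords.
\begin{enumerate}
\item[(a)] If $k\le4$ and $G(\code)$ has at most four edges, then $\code$ is convex if and only if it has no local obstructions.
\item[(b)] If $k=4$, $G(\code)$ has five or six edges, and every nonempty codeword is an intersection of one or more maximal codewords, then $\code$ is convex if and only if it contains all intersections of maximal codewords.
\item[(c)] For every $k$, if $\code$ is convex, then its minimal embedding dimension is at most $\max\{2,k-1\}$.
\end{enumerate}
\end{thm}

For $k\le3$, parts (a) and (c) are the theorem of~\cite{JSS}. Parts (a) and (b) decide, for every simplicial complex with four facets, whether local obstructions characterize convexity (Corollary~\ref{cor:complexes}). Part (c) was known for codes that contain all intersections of maximal codewords~\cite{Cruz}, and it is sharp for every $k\ge3$ by~\cite{Jeffs}.

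Part (b) yields a counterexample to Jeffs's conjecture.

\begin{thm}\label{thm:wheel}
There is a non-convex code on six neurons, with four maximal codewords, that has no local obstructions and no wheels.
\end{thm}

Theorem~\ref{thm:main} gives no criterion for general codes whose facet graph has five or six edges. Our last result shows that no polynomial-time criterion for them exists, unless $\mathrm{P}=\mathrm{NP}$.

\begin{thm}\label{thm:hard}
Deciding whether a code, given as a list of codewords, is convex is $\exists\R$-hard, and hence NP-hard. This holds even for codes with exactly four maximal codewords, no local obstructions, and a facet graph with five edges.
\end{thm}

Kunin, Lienkaemper, and Rosen proved $\exists\R$-hardness with no bound on the number of maximal codewords~\cite{KLR}. The numbers four and five in Theorem~\ref{thm:hard} are the smallest possible unless $\mathrm{P}=\mathrm{NP}$, since the criterion in Theorem~\ref{thm:main}(a) can be checked in polynomial time.

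Our realizations build on the idea of cutting caps off a ball, from~\cite{Curto,Cruz}. Our obstructions combine Jeffs's sunflower theorem~\cite{Jeffs} with arguments that force certain points into a common plane.

Section~\ref{sec:background} collects the definitions and earlier results that we need. The three theorems are proved in Section~\ref{sec:results}, and Section~\ref{sec:discussion} lists some remaining questions.

\section{Background}\label{sec:background}

\subsection{Neural Codes}

A \emph{neural code} on $n$ neurons is a family $\code$ of subsets of $[n]$, called \emph{codewords}. We assume that $\emptyset\in\code$, that $n\geq 1$, and that every neuron lies in some codeword. We write small sets as strings, with maximal codewords in bold.

\begin{definition}
Given sets $U_1,\dots,U_n\subseteq\R^d$, the \emph{word} at a point $p$ is $\{i\mid p\in U_i\}$. The sets \emph{realize} $\code$ if $\code$ is the set of words at points of $\R^d$. A code is \emph{convex} if it is realized by convex open sets, and the least possible $d$ is its \emph{minimal embedding dimension} $\dim(\code)$.
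\end{definition}

We put $U_\sigma=\bigcap_{i\in\sigma}U_i$ and $U_\emptyset=\R^d$. Taking products with $\R$, we may always assume that a given realization has $d\ge2$. A code is \emph{max-intersection-complete} if it contains all intersections of its maximal codewords.

\begin{prop}[{\cite[Theorem 1.2]{Cruz}}]\label{prop:mic}
Max-intersection-complete codes are convex.
\end{prop}

\subsection{Simplicial Complexes}

The simplicial complex $\Delta=\Delta(\code)$ consists of all subsets of codewords. Its facets $F_1,\dots,F_k$ are the maximal codewords. The \emph{link} of a face $\sigma$ is
\[
\Lk_\sigma(\Delta)=\{\omega\in\Delta\mid \omega\cap\sigma=\emptyset,\ \omega\cup\sigma\in\Delta\}.
\]

\begin{definition}
For nonempty $S\subseteq[k]$, let $F_S=\bigcap_{a\in S}F_a$. The \emph{closure} of $S$ is $\overline S=\{a\mid F_S\subseteq F_a\}$, and $S$ is \emph{closed} if $\overline S=S$.
\end{definition}

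The following facts are immediate. Each intersection of facets equals $F_S$ for a unique closed $S$. Singletons, the set $[k]$, and nonempty intersections of closed sets are closed. For closed $T$, we have $F_T\subseteq F_S$ if and only if $S\subseteq T$, and $F_T\neq\emptyset$ whenever $T\ne[k]$. For each neuron $i$, the set $T(i)=\{a\mid i\in F_a\}$ is closed. Finally, viewing $G=G(\code)$ as a graph on $[k]$, \emph{the edges of $G$ are the closed pairs}. This graph depends only on $\Delta$.

For a closed set $S$ with $|S|\ge2$, let $N_S$ be the simplicial complex generated by the closed proper subsets of $S$. A nonempty set $R\subseteq S$ is a face of $N_S$ exactly when $F_R\neq F_S$. So $N_S$ is the nerve of the facets $F_a\smallsetminus F_S$, $a\in S$, of the link of $F_S$. By the nerve theorem (see~\cite[Equation (2)]{LSW}),
\begin{equation}\label{eq:link}
\Lk_{F_S}(\Delta)\simeq N_S.
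\end{equation}
If $|S|=2$, then $N_S$ is two points. If $|S|=3$, then $N_S$ is the subgraph of $G$ induced on $S$, which is contractible exactly when it has two edges. The latter is the Path-of-Facets Condition of~\cite{JSS}.

\subsection{Local Obstructions}

We use the following form of the definition, from~\cite{Curto}.

\begin{definition}
A code $\code$ has a \emph{local obstruction} if some nonempty intersection $\sigma$ of two or more facets of $\Delta(\code)$ has a non-contractible link and is not in $\code$. The \emph{minimal code} $\code_{\min}(\Delta)$ consists of $\emptyset$, the facets of $\Delta$, and the intersections of two or more facets whose links are not contractible.
\end{definition}

Thus $\code$ has no local obstructions if and only if $\code\supseteq\code_{\min}(\Delta(\code))$. By~\eqref{eq:link}, this says that $N_S$ is contractible for every closed $S$ with $F_S\notin\code$.

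\begin{prop}[\cite{GI}]\label{prop:local}
A convex code has no local obstructions.
\end{prop}

\begin{prop}[{\cite[Theorem 1.1]{JSS}}]\label{prop:three}
A code with at most three maximal codewords and no local obstructions is convex.
\end{prop}

\begin{exmp}\label{ex:six}
Let
\[
\code^\circ=\{\mathbf{1236},\mathbf{1346},\mathbf{1456},\mathbf{23456},136,146,236,346,456,16,36,46,\emptyset\},
\]
with facets $F_1,\dots,F_4$ in the order listed. This code comes from the non-convex code of~\cite{LSW} by adding the codeword $1$ and then adding neuron $6$ to every nonempty codeword. All pairs of facet indices except $\{1,3\}$ are closed, so $G$ has five edges. The closed triples are $\{1,2,3\}$, $\{1,2,4\}$, and $\{2,3,4\}$. The only missing intersection of facets is $F_{1234}=\{6\}$, and $N_{1234}$ is a cone with apex $2$. Hence $\code^\circ$ has no local obstructions.
\end{exmp}

\subsection{Sunflowers and Wheels}

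Three sets form a \emph{sunflower} if their pairwise intersections all equal the same nonempty set, the \emph{center}. Applying~\cite[Theorem 1.11]{Jeffs} inside a plane gives the next lemma. The collinear case goes back to~\cite[Lemma 3.2]{LSW}.

\begin{lem}\label{lem:sunflower}
Let convex open sets $A_1,A_2,A_3\subseteq\R^d$ form a sunflower with center $Z$, and let $p_j\in A_j$. If some plane contains $p_1,p_2,p_3$ and meets $Z$, then $\conv\{p_1,p_2,p_3\}$ meets $Z$. In particular, the conclusion holds when the $p_j$ are collinear.
\end{lem}

\begin{definition}[{\cite[Definition 3.1]{RMS}}]
Let $\mathcal U=\{U_i\}$ be a realization of $\code$ by open sets, not necessarily convex. A tuple $(\sigma_1,\sigma_2,\sigma_3,\tau)$ of sets of neurons is a \emph{wheel of $\mathcal U$} if:
\begin{enumerate}
\item[(W1)] $U_{\sigma_1},U_{\sigma_2},U_{\sigma_3}$ form a sunflower;
\item[(W2)] its center is disjoint from $U_\tau$;
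\item[(W3)] if $U_\tau$ and the three sets $U_{\sigma_j}\cap U_\tau$ are convex, then some segment from $U_{\sigma_1}\cap U_\tau$ to $U_{\sigma_3}\cap U_\tau$ meets $U_{\sigma_2}\cap U_\tau$.
\end{enumerate}
The tuple is a \emph{wheel of $\code$} if it is a wheel of every such realization.
\end{definition}

\subsection{Pseudoline Arrangements}

A \emph{simple wiring diagram} consists of the graphs of $\ell\geq3$ continuous functions $\R\to\R$, such that every two meet exactly once and cross there, and no three share a point. It has $m=1+\ell+\binom{\ell}{2}$ regions. Each region has its own sign vector in $\{+,-\}^\ell$, recording which curves it lies above. The all-plus and all-minus vectors both occur.

The diagram is \emph{stretchable} if there are affine functions $f_1,\dots,f_\ell$ on $\R^2$ such that each of these $m$ vectors is the sign vector of $(f_1(p),\dots,f_\ell(p))$ for some $p$. Now $\ell$ lines leave at most $m$ regions, with equality only if no two are parallel and no three are concurrent. So the lines $f_r=0$ then form a simple arrangement with exactly the given sign vectors, as in the usual definition.

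The class $\exists\R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP.

\begin{prop}[{\cite{Mnev,Shor}; see~\cite[Section 4]{Matousek}}]\label{prop:stretch}
Deciding whether a simple wiring diagram is stretchable is $\exists\R$-complete.
\end{prop}

\section{Main Results}\label{sec:results}

We prove Theorem~\ref{thm:main} in Sections~\ref{sec:dim}--\ref{sec:dense}, and the other two theorems in Sections~\ref{sec:wheel} and~\ref{sec:hard}.

\subsection{Minimal Embedding Dimension}\label{sec:dim}

Call convex open sets $U_1,\dots,U_n\subseteq\R^d$ a \emph{partial realization} of $\code$ if the word at every point is in $\code$ and every maximal codeword occurs. The monotonicity theorem of~\cite{Cruz} shows that $\code$ is then convex. We adapt its proof so that the resulting dimension does not depend on $d$.

\begin{lem}\label{lem:partial}
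If a code $\code$ with $k$ maximal codewords has a partial realization, then it has a convex open realization in dimension $\max\{2,k-1\}$ in which each codeword occurs throughout some open ball.
\end{lem}

\begin{proof}
Let $D=\max\{2,k-1\}$, and let $B$ be the open unit ball in $\R^D$. Choose affinely independent unit vectors $q_1,\dots,q_k\in\R^D$ and an affine map $f\colon\R^D\to\R^d$ such that the word at $f(q_a)$ is $F_a$. Then $O_a=f^{-1}(U_{F_a})$ is an open neighborhood of $q_a$. Since $F_a$ is maximal, the word at $f(x)$ is $F_a$ for all $x\in O_a$.

For each $c\in\code$, choose $a(c)$ with $c\subseteq F_{a(c)}$ and a unit vector $n_c\in O_{a(c)}$. As $D\ge2$, we can take these vectors to be distinct. For small $\eta>0$, the caps
\[
K_c=\{x\in B\mid\langle x,n_c\rangle\ge1-\eta\}
\]
are pairwise disjoint and satisfy $K_c\subseteq O_{a(c)}$. Define convex open sets
\[
V_i=B\cap f^{-1}(U_i)\cap\bigcap_{c\in\code,\ i\notin c}\{x\mid\langle x,n_c\rangle<1-\eta\}.
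\]
For these sets, the word on $K_c$ is $F_{a(c)}\cap c=c$, and $K_c$ has nonempty interior. At any other $x\in B$, the word is the original word at $f(x)$, which is in $\code$. Outside $B$ the word is $\emptyset$.
\end{proof}

\subsection{Facet Graphs with at Most Four Edges}

We need two constructions. Following Faridi~\cite{Faridi}, call a facet $F_a$ a \emph{leaf} if there is $b\ne a$ such that $F_a\cap F_c\subseteq F_b$ for all $c\ne a$. Equivalently, $b\in\overline{\{a,c\}}$ for all $c\ne a$.

\begin{lem}\label{lem:leaf}
Let $\code$ be a code with no local obstructions, and suppose that $F_k$ is a leaf of $\Delta=\Delta(\code)$. Let $\Delta'$ be the complex with facets $F_1,\dots,F_{k-1}$. If $\code_{\min}(\Delta')$ is convex, then so is $\code$.
\end{lem}

\begin{proof}
Let $\tau=F_k\cap F_b$, with $b$ as in the definition of a leaf. The neurons of $F_k\smallsetminus\tau$ lie in no other facet. Hence $\Lk_\tau(\Delta)$ is disconnected, and $\tau\in\code$.

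Let $\sigma\ne\tau$ be a face of $\Delta'$. If $\sigma\not\subseteq F_k$, its links in $\Delta$ and $\Delta'$ are equal. Otherwise $\sigma\subsetneq\tau$, and $\Lk_\sigma(\Delta)$ is obtained from $\Lk_\sigma(\Delta')$ by attaching the simplex $F_k\smallsetminus\sigma$ along its nonempty face $\tau\smallsetminus\sigma$. This preserves the homotopy type. It follows that the code $\code'=\code_{\min}(\Delta')\cup\{\tau\}$ is contained in $\code$.

By Lemma~\ref{lem:partial}, $\code'$ has a convex realization in which the word $\tau$ occurs throughout an open ball. Use this ball as $U_i$ for each $i\in F_k\smallsetminus\tau$. The word on the ball becomes $F_k$, and no other word changes. We obtain a partial realization of $\code$, and Lemma~\ref{lem:partial} applies again.
\end{proof}

\begin{lem}\label{lem:cycle}
Let $\code$ have four maximal codewords and no local obstructions. Suppose that the edges of $G$ are $12,23,34,14$, that no triple other than $123$ and $234$ is closed, and that $F_{1234}\in\code$. Then $\code$ is convex.
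\end{lem}

One such code is $\{\mathbf{125},\mathbf{123},\mathbf{234},\mathbf{345},12,23,34,5,\emptyset\}$, whose convexity is known from~\cite{GP}. The lemma generalizes that example.

\begin{proof}
In $\R^2$, let $P=\{x>0,\ 0<y<1\}$, $Q=\{y>0,\ 0<x<1\}$, and $L=\{x+y>3\}$. Note that $L$ misses the square $P\cap Q$. Label each point $p$ by a set $\lambda(p)\subseteq[4]$:
\begin{itemize}
\item on $P\cap Q$, the label is $2$, $23$, or $3$ according as $y<x$, $y=x$, or $y>x$;
\item on $P\smallsetminus Q$, it is $1$ inside $L$ and $12$ outside $L$;
\item on $Q\smallsetminus P$, it is $4$ inside $L$ and $34$ outside $L$;
\item elsewhere, it is $14$ inside $L$ and $1234$ outside $L$.
\end{itemize}
Put $X_T=\{p\mid\lambda(p)\subseteq T\}$. Then $X_{1234}=\R^2$, and
\[
X_{123}=P,\quad X_{234}=Q,\quad X_{14}=L,\quad X_{12}=P\cap\{y<x\},\quad X_{34}=Q\cap\{y>x\}.
\]
Every closed set is an intersection of some of these six index sets, and $X_{T\cap T'}=X_T\cap X_{T'}$. So the sets $U_i=X_{T(i)}$ are convex and open. The word at $p$ is $F_{\lambda(p)}$. It belongs to $\code$, because $\lambda(p)$ is a singleton, a closed pair, or $1234$. All four singletons occur, so we have a partial realization.
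\end{proof}

These constructions and Proposition~\ref{prop:mic} cover every case.

\begin{lem}\label{lem:cases}
Let $\code$ have four maximal codewords and no local obstructions, and suppose that $G$ has at most four edges. Then $\code$ is max-intersection-complete, or $\Delta(\code)$ has a leaf, or the facets can be relabeled to satisfy the hypotheses of Lemma~\ref{lem:cycle}.
\end{lem}

\begin{proof}
Write $N=N_{1234}$. We repeatedly use that two distinct closed triples meet in an edge of $G$.

First suppose that some closed triple contains exactly two edges, say $123$ with edges $12$ and $23$. Then $\overline{13}=123$, and $134$ is not closed. If $14$ is not an edge, then its closure is $124$ or $1234$, so $F_1$ is a leaf with $b=2$. Likewise, $F_3$ is a leaf if $34$ is not an edge. Otherwise the edges are exactly $12,23,34,14$. Since $24$ is not an edge, $124$ and $234$ are not both closed. After possibly exchanging $1$ and $3$, the triple $124$ is not closed. Then $N$ is generated by the triangle $123$, the edges $34$ and $14$, and possibly the triangle $234$. It is homotopy-equivalent to a circle, so $F_{1234}\in\code$, and the hypotheses of Lemma~\ref{lem:cycle} hold.

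Now suppose that no closed triple contains exactly two edges, and that $\code$ is not max-intersection-complete. The missing intersection must be $F_{1234}$, so $N$ is contractible. If three triples were closed, each would contain at least two edges, hence three, and $G$ would have six edges. So at most two triples are closed.

If at most one triple is closed, then $N$ is a tree or a triangle with a pendant edge. Some vertex $a$ then lies on only one edge $\{a,b\}$ of $N$. The other pairs containing $a$ have closure $1234$, so $F_a$ is a leaf.

If two triples are closed, say $123$ and $234$, then $14$ is not an edge, since $N$ is contractible. Thus $\overline{14}=1234$. Each of the two triples contains either the edge $23$ alone or three edges. They cannot both contain three, as $G$ has at most four edges. Say $234$ contains only $23$. Then $\overline{24}=\overline{34}=234$, so $F_4$ is a leaf with $b=2$.
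\end{proof}

\subsection{Facet Graphs with Five or Six Edges}\label{sec:dense}

\begin{lem}\label{lem:dense}
Let $\code$ be a convex code with four maximal codewords, in which every nonempty codeword has the form $F_R$. If $G$ has at least five edges, then $\code$ is max-intersection-complete.
\end{lem}

\begin{proof}
Suppose that $F_S\notin\code$ for some closed $S$. Then $F_S\neq\emptyset$, and $N_S$ is contractible by Proposition~\ref{prop:local}. In particular $|S|\ge3$.

Fix a convex realization. For closed $T$ with $F_T\ne\emptyset$, let $W_T=U_{F_T}$, and put $W_\emptyset=\emptyset$. A point lies in $W_T$ exactly when its word is $F_R$ for some closed $R\subseteq T$. Therefore
\begin{equation}\label{eq:W}
W_T\cap W_{T'}=W_{T\cap T'}\qquad\text{and}\qquad W_S=\bigcup_{T\subsetneq S\text{ closed}}W_T .
\end{equation}
Choose $p_a\in W_a$ for each $a\in[4]$. If $a$ has degree three in $G$, then the three sets $W_{\{a,b\}}$ form a sunflower with center $W_a$. This has the following consequence.

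\smallskip
\noindent$(*)$\quad\emph{If $123$ is closed and $4$ has degree three, then $W_2$ misses $\conv\{p_1,p_3,p_4\}$.}
\smallskip

Indeed, suppose that $q$ lies in both sets. The points $p_1\in W_{14}$, $q\in W_{24}$, and $p_3\in W_{34}$ are coplanar with $p_4\in W_4$. By Lemma~\ref{lem:sunflower}, $\conv\{p_1,q,p_3\}$ meets $W_4$. But this convex hull lies in $W_{123}$, which misses $W_4$.

If $S=1234$, then $N_S$ contains $G$ and has Euler characteristic $1$. So it has six edges and three triangles, or five edges and two triangles. There are thus three cases, the first of which follows the argument of~\cite{LSW}.

\emph{Case 1: $S$ is a triple.} Relabel so that $S=123$ and $13$ is the only non-edge of $G$. By~\eqref{eq:W}, the segment $[p_1,p_3]$ is covered by the open sets $W_{12}\ni p_1$ and $W_{23}\ni p_3$. It is connected, so it meets $W_{12}\cap W_{23}=W_2$. This contradicts $(*)$.

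\emph{Case 2: $S=1234$ and $N_S$ has three triangles.} Relabel so that they are $123$, $124$, and $234$. Then $24$ is an edge of $G$. At most one of $13,14,34$ is not an edge of $G$, so after permuting $1,3,4$ we may assume that $4$ has degree three. By~\eqref{eq:W}, the set $\Sigma=\conv\{p_1,p_3,p_4\}$ is covered by the convex open sets $W_{123},W_{124},W_{234}$. Every two of them share one of the points $p_1,p_3,p_4$. Since $\Sigma$ is contractible, the nerve theorem gives a point of $\Sigma$ in all three. This point lies in $W_2$, which contradicts $(*)$.

\emph{Case 3: $S=1234$ and $N_S$ has two triangles.} Now $N_S$ and $G$ have the same five edges. Relabel so that $13$ is the non-edge, so the triangles are $124$ and $234$. The segment $[p_1,p_3]$ is covered by $W_{124}$ and $W_{234}$, so it contains a point $q\in W_{24}$. Both $2$ and $4$ have degree three. Applying Lemma~\ref{lem:sunflower} twice to the collinear points $p_1,q,p_3$, we find $r_2\in W_2$ and $r_4\in W_4$ on $[p_1,p_3]$. By symmetry, assume that $r_2\in[p_1,r_4]$. Then $r_2\in W_{14}\cap W_2=\emptyset$, a contradiction.
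\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (c) follows from Lemma~\ref{lem:partial}. Part (b) follows from Lemma~\ref{lem:dense} and Proposition~\ref{prop:mic}.

For (a), Propositions~\ref{prop:local} and~\ref{prop:three} leave only one thing to show: if $k=4$ and $\code$ has no local obstructions, then $\code$ is convex. Consider the three outcomes of Lemma~\ref{lem:cases}. In the first, apply Proposition~\ref{prop:mic}. In the second, apply Lemma~\ref{lem:leaf}, whose hypothesis holds by Proposition~\ref{prop:three}. In the third, apply Lemma~\ref{lem:cycle}.
\end{proof}

\begin{cor}\label{cor:complexes}
Let $\Delta$ have four facets. There is a non-convex code with simplicial complex $\Delta$ and no local obstructions if and only if $G$ has at least five edges and one of the following holds:
\begin{enumerate}
\item some closed triple contains exactly two edges of $G$; or
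\item $F_{1234}\neq\emptyset$ and $N_{1234}$ is contractible.
\end{enumerate}
In that case $\code_{\min}(\Delta)$ is such a code.
\end{cor}

\begin{proof}
By~\eqref{eq:link}, (1) or (2) holds exactly when $\code_{\min}(\Delta)$ is not max-intersection-complete. If neither holds, every code with complex $\Delta$ and no local obstructions is convex by Proposition~\ref{prop:mic}. The same is true if $G$ has at most four edges, by Theorem~\ref{thm:main}(a). Otherwise Theorem~\ref{thm:main}(b) shows that $\code_{\min}(\Delta)$ is not convex.
\end{proof}

\begin{remark}[Sharpness of the dimension bound]
For each $k\ge3$, Jeffs constructed a code with $k$ maximal codewords and minimal embedding dimension $k-1$~\cite[Theorem 1.9]{Jeffs}. For $k=4$ one can take $\{\mathbf{123},\mathbf{14},\mathbf{24},\mathbf{34},1,2,3,4,\emptyset\}$, whose facet graph has three edges. So dimension three is needed even for codes covered by Theorem~\ref{thm:main}(a).
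\end{remark}

\subsection{A Non-Convex Code Without Wheels}\label{sec:wheel}

\begin{proof}[Proof of Theorem~\ref{thm:wheel}]
The code $\code^\circ$ of Example~\ref{ex:six} has no local obstructions, and it is non-convex by Theorem~\ref{thm:main}(b). We construct a single open realization of it in which no tuple is a wheel.

Adding the codeword $\{6\}$ to $\code^\circ$ gives a max-intersection-complete code. Let $V_1,\dots,V_6$ be a convex realization of that code. Put $U_i=V_i$ for $i\le5$, and $U_6=V_1\cup\dots\cup V_5$. This turns the word $\{6\}$ into $\emptyset$ and changes no other word, so the open sets $U_i$ realize $\code^\circ$. If $\sigma\not\subseteq\{6\}$, then $U_\sigma=V_{\sigma\smallsetminus\{6\}}$ is a convex subset of $U_6$. If $\sigma\subseteq\{6\}$, then $U_\sigma\supseteq U_6$.

Suppose that $(\sigma_1,\sigma_2,\sigma_3,\tau)$ is a wheel of this realization. Its center $Z=U_{\sigma_1\cup\sigma_2\cup\sigma_3}$ is nonempty, so it meets $U_6$. By (W2), $\tau\not\subseteq\{6\}$. Hence $U_\tau$ and the sets $U_{\sigma_j}\cap U_\tau$ are convex, and (W3) gives a segment $I\subseteq U_\tau\subseteq U_6$ that meets every $U_{\sigma_j}$.

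If some $\sigma_j\subseteq\{6\}$, then $I\subseteq U_{\sigma_j}$, and any point where $I$ meets another of the three sets lies in $Z$. Otherwise all three sets $U_{\sigma_j}$ are convex, and $I$ meets $Z$ by Lemma~\ref{lem:sunflower}. Both outcomes contradict (W2).
\end{proof}

\begin{remark}[Fewer neurons]
On at most five neurons, every open realization of a non-convex code without local obstructions has a wheel~\cite[Theorems 3.8 and 4.15]{RMS}. In this sense six neurons is optimal.
\end{remark}

\begin{remark}[Minimal codes]
Jeffs's conjecture also fails for minimal codes. Consider
\[
\{\mathbf{1257},\mathbf{13567},\mathbf{3467},\mathbf{24567},157,257,367,467,567,57,67,\emptyset\}.
\]
All pairs except $13$ are closed, and the closed triples are $124$ and $234$. So this is a minimal code, and its only missing intersection of facets is $F_{1234}=\{7\}$. The proof above applies with neuron $7$ in place of neuron $6$.
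\end{remark}

\subsection{Hardness of Deciding Convexity}\label{sec:hard}

We reduce from stretchability. As in~\cite{KLR}, each pseudoline gets one neuron for each of its sides, and a straight line is recovered by separating their receptive fields. With only four maximal codewords, we place all of these neurons in one codeword, so their fields cannot be disjoint. We therefore use a sunflower to single out a convex piece of a plane on which opposite fields are disjoint. Further neurons force every region of the diagram to appear in that piece, by order-forcing along segments (compare~\cite{JLY}).

Fix a simple wiring diagram with $\ell$ curves and $m$ regions, and let $M=2m-1$. Let $H=\{h_r^+,h_r^-\mid r\in[\ell]\}$, and view the sign vectors of the regions as subsets $c_1,\dots,c_m$ of $H$. Write $H^+$ and $H^-$ for the all-plus and all-minus ones. The neurons of our code are $t,\alpha,\beta,\gamma$ and the elements of
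\[
Y=H\cup\{g\}\cup\{s_0,\dots,s_M\}\cup\{e_j,u_j,v_j\mid j\in[m]\}.
\]
List $Y$ in any order as $\nu_1,\nu_2,\dots$, and let $Y_\kappa=\{\nu_1,\dots,\nu_\kappa\}$ for $0\le\kappa\le|Y|$. Let $E=\{e_j,u_j\mid j\in[m]\}$. Let $\mathcal E$ consist of $\emptyset$ and all the sets $\{u_j\}$ and $\{e_j,u_j\}$. Let $\mathcal D$ consist of all $w\subseteq Y$ such that:
\begin{enumerate}
\item[(D1)] $w\cap H$ is some $c_j$ with at most two elements deleted, and $|w\smallsetminus H|\le6$;
\item[(D2)] the indices of the $s$-neurons in $w$ form a singleton or a pair $\{i-1,i\}$, and in the latter case $w$ contains some $e_j$ if and only if $i$ is odd;
\item[(D3)] if $e_j\in w$, then $u_j\in w$ or $v_j\in w$, and if $e_j,g\in w$, then $v_j\in w$;
\item[(D4)] if $u_j,v_j\in w$, then $c_j\subseteq w$.
\end{enumerate}
The code $\code$ consists of the sets $\varphi\cup\psi$ in the following table, where $0\le\kappa\le|Y|$.
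\[
\begin{array}{l|l}
\varphi\subseteq\{t,\alpha,\beta,\gamma\} & \psi\subseteq Y\\ \hline
\{t\} & w\in\mathcal D\\
\{t,\alpha\} & \{s_0\}\cup H^-\ \text{ or }\ \{g,s_0\}\cup H^-\\
\{t,\gamma\} & \{s_M\}\cup H^+\ \text{ or }\ \{g,s_M\}\cup H^+\\
\{t,\beta\} & w\cup Y_\kappa,\ \text{ with } w\in\mathcal D\\
\emptyset,\ \{\alpha\},\ \{\gamma\} & w\in\mathcal E\\
\{\beta\},\ \{\alpha,\beta,\gamma\} & w\cup(Y_\kappa\cap E),\ \text{ with } w\in\mathcal E
\end{array}
\]
In each of the first three rows, $\psi\in\mathcal D$. The maximal codewords are
\begin{align*}
F_1&=\{t,\alpha,g,s_0\}\cup H^-, & F_2&=\{t,\beta\}\cup Y,\\
F_3&=\{t,\gamma,g,s_M\}\cup H^+, & F_4&=\{\alpha,\beta,\gamma\}\cup E.
\end{align*}

\begin{lem}\label{lem:sound}
If $\code$ is convex, then the diagram is stretchable.
\end{lem}

\begin{proof}
In a convex realization, choose points $p_1,p_3,p_4$ with words $F_1,F_3,F_4$, and a plane $\Pi$ containing them. Let $\Omega=\Pi\cap U_t$. By the table, $U_\alpha,U_\beta,U_\gamma$ form a sunflower whose center contains $p_4$ and misses $U_t$. If $q\in\Omega\cap U_\beta$, then $\conv\{p_1,q,p_3\}\subseteq U_t$ meets the center by Lemma~\ref{lem:sunflower}, which is impossible. So $\Omega$ misses $U_\beta$, and the $Y$-part of the word at each point of $\Omega$ is in $\mathcal D$.

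We first show that the segment $[p_1,p_3]\subseteq\Omega\cap U_g$ meets every $U_{e_j}$. Put $z_0=p_1$. Suppose that $1\le i\le M$ and that $z_{i-1}\in U_{s_{i-1}}$ has been chosen on this segment. The open sets $\bigcup_{l<i}U_{s_l}$ and $\bigcup_{l\ge i}U_{s_l}$ cover $[z_{i-1},p_3]$, and each contains an endpoint. So some $z_i\in[z_{i-1},p_3]$ lies in both. By (D2), $z_i\in U_{s_{i-1}}\cap U_{s_i}$, and $z_i$ lies in some $U_{e_j}$ exactly when $i$ is odd. If $i<i'$ are odd, then $z_i$ and $z_{i'}$ cannot lie in the same $U_{e_j}$, because $z_{i+1}$ is between them. There are $m$ odd indices, so every $j\in[m]$ occurs.

Next we show that each $c_j$ is contained in the word at some point of $\Omega$. Take $z\in[p_1,p_3]\cap U_{e_j}$. Then $z\in U_{v_j}$ by (D3). The segment $[z,p_4]$ lies in $\Pi\cap U_{e_j}$, and $p_4\notin U_{v_j}$. Let $q$ be its first point outside $U_{v_j}$. Since $U_{v_j}\subseteq U_t$, we have $[z,q)\subseteq\Omega$. The open set $U_\beta$ misses $[z,q)$, so it misses $q$. Every codeword that contains $e_j$ but neither $\beta$ nor $v_j$ contains $u_j$, so $q\in U_{u_j}$. Points of $[z,q)$ close to $q$ therefore lie in $\Omega\cap U_{u_j}\cap U_{v_j}$. By (D4), their words contain $c_j$.

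Finally, the nonempty sets $\Omega\cap U_{h_r^+}$ and $\Omega\cap U_{h_r^-}$ are convex and open in $\Pi$, and they are disjoint by (D1). Choose an affine function $f_r$ on $\Pi$ that is positive on the first and negative on the second. By the previous paragraph, $(f_1,\dots,f_\ell)$ attains every sign vector $c_j$.
\end{proof}

\begin{lem}\label{lem:complete}
If the diagram is stretchable, then $\code$ is convex.
\end{lem}

\begin{proof}
We draw the neurons of $Y$ in the plane, and then let them grow in $\R^3$ at very different rates.

\emph{Step 1: the planar sets.} Let $f_1,\dots,f_\ell$ stretch the diagram. Direct the $x$-axis from a point with sign vector $H^-$ to one with sign vector $H^+$, so that each $f_r$ is strictly increasing in $x$. Choose points $q_j=(x_j,y_j)$ with sign vectors $c_j$ and with distinct $x_j$. Rescale and translate $y$ so that $2<y_j<3$ for all $j$. Then rescale $x$ so that $|x_j|<1$ for all $j$, and so that each line $f_r=0$ meets the strip $0\le y\le4$ only where $|x|<1$. Normalize each $f_r$ to have a gradient of length one.

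Choose $\xi_1<\dots<\xi_M$ such that $\xi_1,\xi_3,\dots,\xi_M$ are the numbers $x_j$ in increasing order. Put $\xi_0=-\infty$ and $\xi_{M+1}=\infty$. Fix $0<\delta<1/3$ so small that:
\begin{itemize}
\item consecutive $\xi_i$ differ by more than $6\delta$, and $|f_r(q_j)|>6\delta$ for all $r,j$;
\item no point satisfies $|f_r|<2\delta$ for three values of $r$;
\item $|f_r(x,y)|\ge2\delta$ whenever $0\le y\le4$ and $|x|\ge2$.
\end{itemize}
The second condition can be met because the arrangement is simple. Define closed convex sets
\begin{align*}
V_{h_r^\pm}&=\{\pm f_r\ge2\delta\}, & V_{e_j}&=\{|x-x_j|\le\delta\},\\
V_g&=\{y\le1\}, & V_{u_j}&=\{|x-x_j|\le2\delta,\ y\ge y_j\},\\
V_{s_i}&=\{\xi_i\le x\le\xi_{i+1}\}, & V_{v_j}&=\{|x-x_j|\le2\delta,\ y\le y_j\}.
\end{align*}

\emph{Step 2: small enlargements give allowed words.} Say that $w\subseteq Y$ is \emph{near} the point $p=(x,y)$ if
\[
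\{\nu\mid p\in V_\nu\}\ \subseteq\ w\ \subseteq\ \{\nu\mid\dist(p,V_\nu)<\delta\}.
\]
We check that every such $w$ is in $\mathcal D$.

(D1) If $h_r^\pm\in w$, then $\pm f_r(p)>0$. So $w\cap H$ is contained in the sign vector of any region whose closure contains $p$. If neither $h_r^+$ nor $h_r^-$ is in $w$, then $|f_r(p)|<2\delta$, which happens for at most two $r$. By the spacing of the $\xi_i$, the set $w$ has at most two $s$-neurons, and it meets $\{e_j,u_j,v_j\}$ for at most one $j$. Hence $|w\smallsetminus H|\le6$.

(D2) The sets $V_{s_i}$ cover the plane, and only consecutive ones can both be within $\delta$ of $p$. If $s_{i-1},s_i\in w$, then $|x-\xi_i|<\delta$. For odd $i$, this puts $p$ in some $V_{e_j}$. For even $i$, it puts $p$ at distance more than $\delta$ from every $V_{e_j}$.

(D3) If $e_j\in w$, then $|x-x_j|<2\delta$, so $p\in V_{u_j}\cup V_{v_j}$. If also $g\in w$, then $y<2<y_j$, so $p\in V_{v_j}$.

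(D4) If $u_j,v_j\in w$, then $|x-x_j|<3\delta$ and $|y-y_j|<\delta$, so $p$ is within $4\delta$ of $q_j$. Then each $f_r(p)$ has the sign of $f_r(q_j)$ and absolute value above $2\delta$. Hence $c_j\subseteq w$.

The same estimates and the choice of $\delta$ give two more facts about a set $w$ near $p$:
\begin{enumerate}
\item[(i)] If $y\ge4$, then $w\cap E\in\mathcal E$, since $e_j\in w$ now forces $p\in V_{u_j}$.
\item[(ii)] If $0\le y\le4$, then $w\smallsetminus\{g\}$ equals $\{s_0\}\cup H^-$ when $x\le-2$, and $\{s_M\}\cup H^+$ when $x\ge2$.
\end{enumerate}

\emph{Step 3: the receptive fields.} All fields will be subsets of
\[
X=\{(x,y,z)\in\R^3\mid |x|<9,\ y>0,\ z>0\}.
\]
Write $p=(x,y)$ and $\rho=y+z$. Inside $X$, let
\begin{align*}
U_t&=\{y<4\}, & U_\alpha&=\{z<1,\ \rho-x>7\},\\
U_\beta&=\{\rho-|x|>7\}, & U_\gamma&=\{z<1,\ \rho+x>7\}.
\end{align*}
Choose $K>\delta$ such that $\dist(p,V_\nu)<K$ throughout $U_t$ for all $\nu\in Y$, and throughout $X$ for all $\nu\in E$. This is possible because $p$ is bounded on $U_t$, and $V_{e_j}$ and $V_{u_j}$ contain upward vertical rays. Let $\varepsilon_\kappa=\frac{\delta}{16}(\delta/K)^{\kappa-1}$. For $\nu=\nu_\kappa$, define
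\[
U_\nu=\begin{cases}
X\cap\{\dist(p,V_\nu)<\varepsilon_\kappa\rho\} & \text{if }\nu\in E,\\
U_t\cap\{\dist(p,V_\nu)<\varepsilon_\kappa\rho\} & \text{if }\nu\notin E.
\end{cases}
\]
The distance to a convex set is a convex function, so all the fields are convex and open.

\emph{Step 4: this is a partial realization.} Let $\varphi\cup\psi$ be the word at a point of $X$. The sets $U_\alpha,U_\beta,U_\gamma$ form a sunflower with center $\{z<1,\ \rho-|x|>7\}$, which misses $U_t$. So $\varphi$ is one of the sets in the table. The set
\[
w=\{\nu_\kappa\mid\dist(p,V_{\nu_\kappa})<\min(\varepsilon_\kappa\rho,\delta)\}
\]
is near $p$. Hence $w\in\mathcal D$, and outside $U_t$ we have $w\cap E\in\mathcal E$ by (i).

Suppose that $\rho\le16$. Then $\varepsilon_\kappa\rho\le\delta$ for all $\kappa$, so $\psi=w$ inside $U_t$ and $\psi=w\cap E$ outside $U_t$. This verifies every row of the table except the second and third. For those, note that $x<\rho-7<-2$ on $U_t\cap U_\alpha$, and likewise $x>2$ on $U_t\cap U_\gamma$, so (ii) applies.

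Suppose that $\rho>16$. Then the point lies in $U_\beta$. Let $\kappa$ be the largest index with $\varepsilon_\kappa\rho>\delta$. We have $\varepsilon_\iota\rho>K$ for $\iota<\kappa$, and $\varepsilon_\iota\rho\le\delta$ for $\iota>\kappa$. So inside $U_t$, the set $\psi$ is $w\cup Y_{\kappa-1}$ or $w\cup Y_\kappa$. Outside $U_t$, it is the intersection of one of these with $E$. The word therefore appears in the fourth or sixth row.

Finally, $F_1$ and $F_3$ occur at $(-8,\frac12,\frac12)$ and $(8,\frac12,\frac12)$. The word $F_2$ occurs at $(0,1,z)$ for large $z$, and $F_4$ occurs at $(0,y,\frac12)$ for large $y$. By Lemma~\ref{lem:partial}, $\code$ is convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By (D1), the family $\mathcal D$, and hence the code $\code$, can be listed in time polynomial in $\ell$. The sets
\[
F_{12}=F_1\smallsetminus\{\alpha\},\quad F_{23}=F_3\smallsetminus\{\gamma\},\quad F_{14}=\{\alpha\},\quad F_{24}=\{\beta\}\cup E,\quad F_{34}=\{\gamma\}
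\]
are codewords, and each lies in exactly two facets. The only other nonempty intersection of two or more facets is $F_{13}=F_{123}=\{t,g\}$, and $N_{123}$ is a path. So $G(\code)$ has five edges, and $\code$ has no local obstructions. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $\code$ is convex exactly when the diagram is stretchable. Proposition~\ref{prop:stretch} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

For codes with at most four maximal codewords, the difficulty of deciding convexity changes at the fifth edge of the facet graph. With at most four edges, local obstructions settle the question. With five, the question already contains the stretchability problem, although three dimensions always suffice. The hard codes all have the nerve L24 of~\cite{four}, a filled triangle with three edges to a fourth vertex. So the restriction to minimal codes in the treatment of that nerve in~\cite{four} marks a real change in difficulty.

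Several questions remain. Both of our counterexamples to Jeffs's conjecture have a neuron that lies in every maximal codeword, and we have not determined whether the non-convex codes of Section~\ref{sec:hard} have wheels. We also do not know whether convexity for four maximal codewords lies in $\exists\R$, or whether it is decidable. Finally, Lemmas~\ref{lem:partial} and~\ref{lem:leaf} hold for any number of facets, and they may help in extending Corollary~\ref{cor:complexes} to five.

\end{document}
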